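# Circuit inequalities and feedback sets in Eulerian digraphs with no $K_{3,3,1}$ minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in an Eulerian directed graph with no $K_{3,3,1}$ minor, the minimum size of a feedback set equals the maximum number of arc-disjoint directed circuits. Equivalently, in directed graphs with no such minor the circuit inequalities, taken without nonnegativity constraints, are totally dual integral. No larger minor-closed class has this property. The theorem contains both Seymour's theorem on linklessly embeddable Eulerian digraphs and the extension of the Lucchesi–Younger theorem to digraphs with no $K_{3,3}$ minor. Its proof rests on a structure theorem: a 4-connected graph with no $K_{3,3,1}$ minor is linklessly embeddable, or is $K_6$, or is one of two graphs on ten nodes. For a regular matroid, the min-max relation holds for all Eulerian weights in all minors if and only if there is no $R_{10}$ or $M(K_{3,3,1})$ minor.

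*total dual integrality \* feedback sets \* graph minors \* regular matroids*

## 1. Introduction

A *feedback set* of a directed graph $D$ is a set of arcs meeting every directed circuit. Feedback sets correspond to the 0–1 solutions of the *circuit inequalities*

$$x(C)\geqslant 1\quad\text{for each directed circuit } C \text{ of } D. \tag{1}$$

By the theorem of Lucchesi and Younger [10], the system formed by (1) and $x\geqslant 0$ is totally dual integral when $D$ is planar. Applegate, Cook and McCormick [1] proved the same for digraphs on five nodes. This was the last step in extending the theorem to digraphs with no $K_{3,3}$ minor; see Barahona, Fonlupt and Mahjoub [2]. Exact characterizations have since been found for tournaments [4] and for the node version of the problem [8].

If the constraints $x\geqslant0$ are dropped, the objective vectors with a finite optimum are exactly the nonnegative circulations. So the total dual integrality of (1) alone is a question about Eulerian digraphs. It is also purely a question of integral infeasibility in the sense of [1], because the rows of (1) always form a Hilbert basis. Borobia, Nutov and Penn [3] showed that the min-max relation can fail in Eulerian digraphs. Seymour [16] proved that it holds when the underlying graph is linklessly embeddable in 3-space. By Robertson, Seymour and Thomas [13], this hypothesis excludes as minors the seven graphs of the Petersen family.

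We prove that only one of the seven need be excluded. It is $K_{3,3,1}$, the graph obtained from $K_{3,3}$ by adding a node adjacent to all six nodes. Since the relation fails on $K_{3,3,1}$, this determines the largest minor-closed class on which it holds. The theorems of [1], [10] and [16] are used in the proof.

Section 2 states the theorem and its consequences. Section 3 treats small separations, Section 4 gives the structure theorem, and Section 5 completes the proof. In Section 6 we pass to regular matroids, and we show that excluding $K_5$ or $K_6$ in place of $K_{3,3}$ or $K_{3,3,1}$ leaves the feedback set problem NP-hard.

## 2. Circuit inequalities and integral infeasibility

Graphs and matroids may have parallel elements. Loops are deleted, since they contribute equally to both sides of the min-max relation. Minors of a digraph are those of its underlying graph.

Let $w$ be a nonnegative integral weighting of the arcs of $D$. A *packing* is a list of directed circuits using each arc $a$ at most $w_a$ times. Let $\nu(D,w)$ be the maximum size of a packing and $\tau(D,w)$ the minimum weight of a feedback set. The latter is also the minimum weight of the backward arcs in a linear order of the nodes.

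We call $w$ *Eulerian* if the weight entering each node equals the weight leaving it. In that case a maximum packing uses each arc $a$ exactly $w_a$ times. A graph $G$ *packs* if $\nu(D,w)=\tau(D,w)$ for every orientation $D$ of $G$ and every Eulerian $w$.

**Theorem 1.** *Every graph with no $K_{3,3,1}$ minor packs, and $K_{3,3,1}$ does not pack. Hence all graphs in a minor-closed class pack if and only if the class does not contain $K_{3,3,1}$.*

The doubling argument in the next lemma goes back to Lovász [9]; see also [14, Chapter 22].

**Lemma 2.** *For a graph $G$ the following are equivalent:*

(i) *$G$ packs;*

(ii) *$\nu(D,2w)=2\nu(D,w)$ for every orientation $D$ of $G$ and every Eulerian $w$;*

(iii) *the system* (1) *is totally dual integral for every orientation of $G$.*

**Proof.** Since $2\nu(D,w)\leqslant\nu(D,2w)\leqslant2\tau(D,w)$, (i) implies (ii). If (ii) holds, then $\nu(D,w)=2^{-k}\nu(D,2^kw)$ for all $k$. The right side tends to the value of a maximum fractional packing, which gives (iii).

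Suppose (iii) holds. By Edmonds and Giles [5], (1) has an integral solution $x$ with $wx=\nu(D,w)$. No directed circuit has negative $x$-length, so adding integral potential differences makes $x$ nonnegative. This changes neither $wx$ nor any $x(C)$. The support of $x$ is now a feedback set of weight at most $\nu(D,w)$. □

We also need a known device for passing between Eulerian and general weights (compare [12]).

**Lemma 3.** *If $w$ is Eulerian and the arcs leaving a node $r$ have total weight $d$, then*
$$\nu(D,w)=d+\nu(D-r,w),\qquad \tau(D,w)=d+\tau(D-r,w).$$

**Proof.** At most $d$ members of a packing pass through $r$. Conversely, subtracting a packing of $D-r$ from $w$ leaves an Eulerian weighting, which contains $d$ circuits through $r$.

For the second equation, moving the first node of an order to the end does not change the backward weight. So it suffices to consider orders that begin with $r$. □

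By Lemma 3 and the five-node theorem of [1], $K_6$ packs.

To see that $K_{3,3,1}$ does not, take the arcs $a_ib_i$, $a_it$, $tb_i$ and $b_ia_j$, where $i,j\in\{1,2,3\}$ and $i\ne j$, each with weight 1. Every directed circuit of $D-t$ uses at least two of the three arcs $a_ib_i$, and no arc lies in all three of its 4-circuits. So $\nu=4$ and $\tau=5$.

The integral infeasibility theorem that belongs to Theorem 1 concerns cyclic ordering, a problem that is NP-complete in general [6].

**Corollary 4.** *Let $C_1,\ldots,C_k$ be directed circuits in a digraph with no $K_{3,3,1}$ minor. Then exactly one of the following holds:*

(i) *the nodes can be placed on a circle so that each $C_i$ visits its nodes in clockwise order;*

(ii) *the arcs of $C_1,\ldots,C_k$, counted with multiplicity, can be partitioned into more than $k$ directed circuits.*

**Proof.** Let $w$ be the sum of the incidence vectors of the $C_i$. Then (i) says that $\tau(D,w)=k$, and (ii) says that $\nu(D,w)>k$. By Theorem 1, $\tau(D,w)=\nu(D,w)\geqslant k$. □

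**Corollary 5.** *Let $w$ be any nonnegative integral weighting of $D$. Add a new node adjacent to the nodes at which $w$ is unbalanced. If the resulting graph has no $K_{3,3,1}$ minor, then $\nu(D,w)=\tau(D,w)$.*

**Proof.** Orient and weight the new edges to make $w$ Eulerian, and apply Theorem 1 and Lemma 3. □

Deleting any node of $K_{3,3,1}$ leaves a graph containing $K_{3,3}$. So Corollary 5 includes the theorem on digraphs with no $K_{3,3}$ minor.

## 3. Sums

We work with regular matroids here, since the argument is the same as for graphs. See Oxley [11] for terminology.

Let $M$ be represented by a totally unimodular matrix $N$. A *circulation* is an integral vector $f$ with $Nf=0$, and $\|f\|=\sum_e|f_e|$. Each circuit of $M$ supports two opposite $\{0,\pm1\}$ circulations, its *circuit vectors*. Every circulation is a sum of circuit vectors that conform to it in sign.

Let $\nu(f)$ be the greatest number of terms in such a sum. Let $\tau(f)$ be the least $|f|$-weight of a set meeting every circuit that conforms to $f$. We say that $M$ *packs* if $\nu(f)=\tau(f)$ for all $f$. This does not depend on the choice of $N$, and for graphs it agrees with the earlier definition.

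A $\pm1$ vector $\sigma$ is *acyclic* if no circuit vector conforms to it. Equivalently,

$$\sigma c\leqslant\|c\|-2\quad\text{for every circuit vector } c. \tag{2}$$

Put $\mu(f)=\|f\|-2\nu(f)$ and $\rho(f)=\|f\|-2\tau(f)$, so that $\mu\geqslant\rho$.

**Lemma 6.** *The number $\mu(f)$ is the minimum of $\sum_i(\|c_i\|-2)$ over all expressions of $f$ as a sum of circuit vectors $c_i$, conforming or not. The number $\rho(f)$ is the maximum of $\sigma f$ over acyclic $\sigma$.*

**Proof.** Among the expressions attaining the minimum, take one with $\sum_i\|c_i\|$ least. Suppose $c_i$ and $c_j$ have opposite signs on some element, and replace them by a conforming decomposition of $c_i+c_j$. This lowers $\sum_i\|c_i\|$ by at least two and does not raise $\sum_i(\|c_i\|-2)$, a contradiction. So the expression conforms to $f$, and the first assertion follows.

The elements on which an acyclic $\sigma$ disagrees with $f$ meet every conforming circuit. Conversely, suppose $F$ meets every conforming circuit. By Farkas' lemma, some vector in the row space of $N$ has the signs of $f$ on $\operatorname{supp}(f)\setminus F$. Perturb it within the row space so that it has no zero entry. Its sign vector is acyclic and disagrees with $f$ only on $F$. □

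In particular, adding a two-element circuit vector to $f$ changes neither $\mu$ nor $\rho$. Hence adding parallel elements preserves packing.

Let $P$ be a regular matroid whose elements are partitioned into $E_1$, $Z$ and $E_2$, where $Z$ is empty, a single element, or a triangle. Put $M_i=P|(E_i\cup Z)$ and $M=P\setminus Z$. We call $M$ a *sum* of $M_1$ and $M_2$ if every circuit of $M$ meeting both $E_1$ and $E_2$ has the form $C_1\triangle C_2$, where $C_i$ is a circuit of $M_i$ and $C_1\cap Z=C_2\cap Z$ is a single element.

The 1-, 2- and 3-sums of regular matroids are of this kind, with $P$ the generalized parallel connection [11]. So is a graph with a separation of order at most three, with $Z$ a set of new edges forming a complete graph on the separating nodes.

**Lemma 7.** *If $M_1$ and $M_2$ pack, then so does their sum $M$.*

**Proof.** Let $f$ be a circulation of $M$. Decomposing it into circuit vectors gives $f=f_1+f_2$, where $f_i$ is a circulation of $M_i$. We shall arrange that there are acyclic vectors $\sigma_i$ of $M_i$ that agree on $Z$ and satisfy $\sigma_if_i=\rho(f_i)$.

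If $\sigma$ is acyclic, then every element lies in a cocircuit whose $\{0,\pm1\}$ vector $d$ conforms to $\sigma$. The vector $\sigma-2d$ has the same product as $\sigma$ with every circulation, so it is acyclic by (2). This settles the case $|Z|\leqslant1$.

Let $Z$ be a triangle with circuit vector $\zeta$. An acyclic $\sigma$ has *type* $\sigma\zeta=\pm1$. Let $\alpha_+$ and $\alpha_-$ be the maxima of $\sigma f_1$ over the two types. Both have the parity of $\|f_1\|$, so $k=(\alpha_--\alpha_+)/2$ is an integer. Replace $f_1$ and $f_2$ by $f_1+k\zeta$ and $f_2-k\zeta$. Now $\rho(f_1)$ is attained by both types, so we can choose optimal $\sigma_1$ and $\sigma_2$ of the same type. Changing the sign of $\zeta$ if necessary, assume this type is $+1$.

Each $\sigma_i$ disagrees with $\zeta$ on a single element $z_i$. If $z_1\neq z_2$, take a cocircuit vector $d$ of $M_1$ through $z_2$ conforming to $\sigma_1$. Since $d\zeta=0$, it meets $Z$ in exactly $\{z_1,z_2\}$. So $\sigma_1-2d$ agrees with $\sigma_2$ on $Z$, and we use it in place of $\sigma_1$.

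Let $\sigma$ be the common extension of $\sigma_1$ and $\sigma_2$. A circuit vector of $M$ meeting both sides is $c=c_1+c_2$ with $\|c\|-2=(\|c_1\|-2)+(\|c_2\|-2)$. So $\sigma$ satisfies (2) on $M$. By Lemma 6,
$$\mu(f)\leqslant\mu(f_1)+\mu(f_2)=\sigma_1f_1+\sigma_2f_2=\sigma f\leqslant\rho(f).\qquad\square$$

## 4. Graphs with no $K_{3,3,1}$ minor

Graphs in this section are simple. We define two 4-regular graphs on ten nodes.

- $S_1$ has nodes $0,\ldots,7$ (modulo 8), $h_0$ and $h_1$. It consists of the *rim edges* $\{i,i+1\}$ and the triangles $\{h_0,0,4\}$, $\{h_0,2,6\}$, $\{h_1,1,5\}$, $\{h_1,3,7\}$.
- $S_2$ has nodes $u_i$ and $v_i$ ($i$ modulo 5). It consists of the *rim edges* $v_iv_{i+2}$ and the triangles $\{u_i,v_i,u_{i+1}\}$.

In each graph the rim edges form a circuit, the *rim*. The other nodes are *hubs*, and each hub lies in two triangles. The automorphism group is transitive on the rim nodes, on the hubs and on the triangles.

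**Theorem 8.** *A 4-connected graph with no $K_{3,3,1}$ minor is linklessly embeddable, or is isomorphic to $K_6$, $S_1$ or $S_2$.*

This plays the part that Wagner's theorem on $K_{3,3}$ plays in [2]. The 4-connected graphs excluding the smaller graph $K_{3,3}+v$ are determined in [17].

A *model* of $H$ in $G$ is a family of disjoint connected node sets $B_v$, $v\in V(H)$, such that $B_u$ and $B_v$ are adjacent whenever $uv\in E(H)$. We write a model of $K_{3,3,1}$ as $(T\mid A_1,A_2,A_3\mid B_1,B_2,B_3)$, listing the nodes of each set side by side.

**Lemma 9.** *Let $H$ be a minor of a 4-connected graph $G$, with at least five nodes. Let $v$ have degree three in $H$, with pairwise nonadjacent neighbours. Then $G$ has a minor obtained from $H$ by either*

(a) *adding an edge from $v$ to a nonneighbour, or*

(b) *replacing a neighbour $a$ of $v$ by two adjacent nodes, both adjacent to $v$, and dividing the other neighbours of $a$ between them so that each receives at least two.*

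*In particular,* (a) *holds if the neighbours of $v$ have degree at most four.*

**Proof.** Choose a model in which the three sets belonging to the neighbours of $v$ have least total size. Enlarge $B_v$ to a whole component of $G-\bigcup_{u\ne v}B_u$.

Suppose (a) fails. Then all neighbours of $B_v$ lie in those three sets. They separate $B_v$ from a fifth set of the model, so there are at least four of them, and two lie in the same set $B_a$. Partition $B_a$ into connected sets $A_1$ and $A_2$, each containing one of these two.

Let $X_i$ be the set of neighbours $x\ne v$ of $a$ for which $B_x$ is not adjacent to $A_{3-i}$. By minimality, $X_i\neq\emptyset$. If $X_i=\{x\}$, then moving $A_i$ into $B_x$ gives (a). So $|X_1|,|X_2|\geqslant2$, which gives (b). □

The Petersen family consists of the graphs obtainable from $K_6$ by $\Delta Y$ and $Y\Delta$ exchanges. Besides $K_6$, $K_{3,3,1}$ and the Petersen graph $P_{10}$, it has four members.

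- $P_7$ consists of $K_{3,3}$ with classes $\{a,b,c\}$ and $\{x,y,z\}$, the triangle $xyz$, and a node $v$ adjacent to $a,b,c$.
- $K_{4,4}^-$ is obtained from $P_7$ by replacing the triangle $xyz$ with a node $u$ adjacent to $x,y,z$.
- $P_8$ has the edges $a_ib_j$ ($1\leqslant i,j\leqslant 3$) except $a_1b_1$, a node $t$ adjacent to $a_2,a_3,b_2,b_3$, and a node $s$ adjacent to $a_1,b_1,t$.
- $P_9$ consists of a hexagon $x_1\cdots x_6$ and a triangle $y_1y_2y_3$, with $y_i$ adjacent to $x_i$ and $x_{i+3}$.

Suppose an edge is added to a member of the family between two neighbours of a node of degree three. Contracting the third edge at that node performs a $Y\Delta$ exchange, and so gives a member with one node fewer. We call such an added edge a *shortcut*.

We call a graph *bad* if it has a $K_{3,3,1}$ or $P_7$ minor. Thus $P_8$ with a shortcut is bad. Every new edge of $P_8$ at $s$ is a shortcut.

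**Lemma 10.** *Let $G\ne K_6$ be 4-connected, with no $K_{3,3,1}$ minor. Then $G$ is not bad. If $G$ is not linklessly embeddable, it has an $S_1$ or $S_2$ minor.*

**Proof.** Suppose $G$ has a $P_7$ or $K_{4,4}^-$ minor, and apply Lemma 9 at $v$. By symmetry the added edge is $vx$ or $vu$. We obtain the model $(x\mid a,b,c\mid v,y,z)$, with $u$ joined to the set of $x$ in the case of $K_{4,4}^-$. So $G$ has neither minor.

If $G$ had a $K_6$ minor, then by the splitter theorem [15] it would have a minor obtained by splitting a node of $K_6$ into two nodes of degree at least three. That graph contains $P_7$.

Assume $G$ is not linklessly embeddable. By [13], it has a $P_8$, $P_9$ or $P_{10}$ minor. Every new edge of $P_{10}$ is a shortcut, so by Lemma 9 a $P_{10}$ minor yields a $P_9$ minor.

Suppose $G$ has a $P_9$ minor and no $P_8$ minor. The only new edge of $P_9$ at $x_i$ that is not a shortcut is $x_ix_{i+3}$. Applying Lemma 9 successively at $x_1$, $x_2$ and $x_3$ adds all three of these edges; at each step the neighbours are pairwise nonadjacent and have degree at most four. Contracting $y_1y_2y_3$ now gives $K_{3,3,1}$, a contradiction.

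So $G$ has a $P_8$ minor. We apply Lemma 9 three more times.

*At $a_1$.* The neighbours have degree at most four, and $a_1b_1$ and $a_1t$ are shortcuts. By symmetry we obtain $P_8+a_1a_2$.

*At $b_1$.* The edges $b_1a_1$ and $b_1t$ are shortcuts. If $b_1b_2$ is added, contracting $a_3b_3$ gives $P_7$, with $s$ as its node of degree three. The edge $b_1b_3$ is symmetric.

So outcome (b) holds. It replaces $a_2$, the only neighbour of degree five, by nodes $p$ and $q$, where $p$ receives $a_1$ and one of $t,b_2,b_3$. If $p$ receives $t$, we have the model $(tp\mid a_1s,q,a_3\mid b_1,b_2,b_3)$. We may therefore assume that $p$ is adjacent to $a_1,b_1,b_2,q$ and that $q$ is adjacent to $b_1,b_3,t,p$.

*At $s$.* Contracting $pq$ shows that any new edge at $s$ gives a bad graph. So $t$ is replaced by nodes $t'$ and $t''$, where $t'$ receives $q$ and one of $a_3,b_2,b_3$.

If $t'$ receives $a_3$, we have the model $(sa_1b_1\mid pq,a_3,t''\mid b_2,b_3,t')$. If it receives $b_2$, the graph is $S_1$, with

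$$(0,\ldots,7)=(s,a_1,b_3,q,t',b_2,a_3,b_1),\qquad (h_0,h_1)=(t'',p). \tag{3}$$

If it receives $b_3$, the graph is $S_2$, with

$$(u_0,\ldots,u_4)=(t'',t',q,p,b_2),\qquad (v_0,\ldots,v_4)=(s,b_3,b_1,a_1,a_3). \tag{4}$$

This proves the lemma. □

The four edges at a node of $S_1$ or $S_2$ fall into two *pairs*, each pair lying in a triangle or in the rim. A *crossing split* replaces the node by two adjacent nodes, each taking one edge from each pair.

**Lemma 11.** *Adding a new edge to $S_1$ or $S_2$, or making a crossing split, gives a bad graph.*

**Proof.** Use the names in (3) and (4). Contracting $pq$ and $t't''$ gives a graph containing $P_8$, even if one of the edges $b_1p$, $b_1q$, $st'$ has been deleted first. Hence:

(∗) Deleting at most one of these three edges and adding a new edge at $s$ gives a bad graph.

Since $s$ is a rim node, (∗) covers all new edges at rim nodes.

The node $b_1$ is also a rim node, and its pairs lead to $\{s,a_3\}$ and $\{p,q\}$. After a crossing split of $b_1$, contract into $s$ the new node adjacent to $s$. This replaces $b_1p$ by $sp$, or $b_1q$ by $sq$, so (∗) applies. It remains to consider hubs.

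In $S_1+h_0h_1$, contract $h_0h_1$. The resulting node is adjacent to all of $0,\ldots,7$, and these contain a subdivision of $K_{3,3}$. Up to symmetry, a crossing split of $h_0$ gives disjoint paths from 2 to 4 and from 6 to 0. Treating these as edges, we have the model $(3\,7\,h_1\mid 0,2,5\mid 1,4,6)$.

In $S_2+u_0u_2$ we have the model
$$(u_3u_4v_3\mid u_0,v_1,v_2\mid u_2,v_4,v_0u_1).$$
The same model serves when $u_1$ is split into a node adjacent to $u_0,u_2$ and a node adjacent to $v_0,v_1$, with the first new node supplying the edge $u_0u_2$. In the other crossing split of $u_1$, contract into $u_2$ the new node adjacent to $u_2$ and $v_0$. This replaces $v_0u_1=st'$ by $v_0u_2=sq$, so (∗) applies. □

**Proof of Theorem 8.** By Lemma 10 we may assume that $G$ is not bad and has a minor $S\in\{S_1,S_2\}$. We show that $G$ is isomorphic to $S$.

Take any model of $S$, and enlarge its sets until they cover $V(G)$. By Lemma 11, the sets of nonadjacent nodes are nonadjacent.

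Let $v\in V(S)$, and let its pairs lead to $\{a,b\}$ and $\{c,d\}$. Add nodes $a,b,c,d$ to $G[B_v]$, joining each to the nodes of $B_v$ that have a neighbour in the corresponding set. Two disjoint paths from $\{a,b\}$ to $\{c,d\}$ would give a crossing split. By Menger's theorem one node $z_v$ meets all such paths, and $z_v\in B_v$ because $B_v$ is connected. So no component of $G[B_v]-z_v$ has neighbours in both $B_a\cup B_b$ and $B_c\cup B_d$.

For a triangle $T$ of $S$, let $K$ be the union, over $v\in T$, of those components of $G[B_v]-z_v$ that have no neighbour outside $\bigcup_{u\in T}B_u$. By the preceding paragraph, all neighbours of $K$ are among the three nodes $z_v$, $v\in T$. Since $G$ is 4-connected, $K$ is empty.

Consequently $B_v=\{z_v\}$ for every hub $v$. Also, for each triangle edge $uv$, the only edge between $B_u$ and $B_v$ is $z_uz_v$. These conclusions hold for every model of $S$ that covers $V(G)$.

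Now fix such a model. Let $H$ be obtained from $G$ by deleting the nodes $z_v$ for the hubs $v$, and the edges $z_uz_v$ for the triangle edges $uv$. Number the remaining nodes $z_v$ as $z_1,\ldots,z_k$ in rim order, where $k$ is 5 or 8. These are the only nodes of $H$ incident with edges outside $H$, and each is incident with two.

Any disjoint connected sets $Z_i\ni z_i$ in $H$, with cyclically consecutive sets adjacent, give a model of $S$. Applying the conclusions above to an enlargement of that model, we obtain:

(†) No edge of $H$ joins two nonconsecutive sets $Z_i$.

The graph $H$ contains a circuit $C$ and disjoint paths $L_i$ from $z_i$ to $C$, meeting $C$ only in nodes $y_1,\ldots,y_k$ that occur in this cyclic order. The paths may be trivial. Choose them with least total length. Let $C_i$ be the segment of $C$ from $y_i$ to $y_{i+1}$, and put $\Gamma=C\cup\bigcup_iL_i$.

A *jump* is a path of $H$ with both ends in $\Gamma$ and no interior node in $\Gamma$. The ends of a jump lie in a common set $L_i\cup C_i\cup L_{i+1}$. Otherwise we could delete one edge from each segment so that the two ends fall into nonconsecutive sets $Z_i$. Adding the interior of the jump to one of these sets would contradict (†).

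Suppose $L_1$ is nontrivial. Deleting $y_1$ and the two triangle neighbours of $z_1$ does not disconnect $G$. So there is a jump from $L_1-y_1$ to $\Gamma-L_1$, and by symmetry it ends on $C_1\cup L_2$. Reroute $C$ from $y_1$ along $L_1$, across the jump, and on to $y_2$. This shortens $L_1$ and lengthens no other path, a contradiction.

Thus every $L_i$ is trivial, and the ends of each jump lie in one segment $C_i$.

If $G$ had more than ten nodes, a component of $H-\{z_1,\ldots,z_k\}$ would be adjacent to at least four of the $z_i$. There would then be a path in $H$ between two nonconsecutive $z_i$ that avoids the others. This path is a chain of jumps whose intermediate ends are interior nodes of segments. All its jumps therefore have their ends in the same segment, which is impossible.

So $G$ has ten nodes, and it is isomorphic to $S$ by Lemma 11. □

## 5. Feedback sets

Two lemmas allow $S_1$ and $S_2$ to be checked by hand. The first extends the max-flow case of [1, Lemma 4].

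**Lemma 12.** *Suppose that, for some node $r$, the digraph $D-r$ is acyclic or its only directed circuit is a triangle. Then $\nu(D,w)=\tau(D,w)$ for every nonnegative integral $w$.*

**Proof.** Let $\lambda$ be the least weight on the triangle, or 0 if there is no triangle. Subtract $\lambda$ copies of the triangle from $w$ to obtain $w'$. Split $r$ into a source and a sink, and let $F$ be a minimum cut for $w'$. The max-flow min-cut theorem gives $\nu(D,w)\geqslant w'(F)+\lambda$.

The cut $F$ contains at most one arc of the triangle. If the triangle exists and $F$ misses it, add an arc of the triangle of weight $\lambda$. In every case we have a feedback set of weight $w'(F)+\lambda$. □

A *transitive triangle* consists of arcs $xy$, $yz$ and $xz$. We call $x$ its *source*, $y$ its *middle* and $z$ its *sink*.

**Lemma 13.** *Let $D$ be an orientation of a simple graph, with all indegrees and outdegrees equal to two, and let $w$ be Eulerian. Let $xy,yz,xz$ be a transitive triangle, and let $py$ and $yq$ be the other arcs at $y$. Put $m=\min\{w_{py},w_{yz}\}$. Form $(D',w')$ by deleting $x,y,z$ and adding an arc $pq$ of weight $w_{py}-m$. Then*
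$$\nu(D,w)=w_{xy}+w_{xz}+m+\nu(D',w').$$
*In particular, if $\nu(D',w')=\tau(D',w')$, then $\nu(D,2w)=2\nu(D,w)$.*

**Proof.** In a packing of $D-x$, let $k$ circuits use $p\to y\to z$ and let $l$ use $p\to y\to q$. No other circuit meets $y$ or $z$. We have $k\leqslant m$ and $k+l\leqslant w_{py}$. Discard the first $k$ circuits and all but at most $w_{py}-m$ of the other $l$. This can be done by discarding at most $m$ circuits, and it leaves a packing of $D'$. Lemma 3 now gives the upper bound.

For the lower bound, move weight $w_{py}-m$ from the path $p\to y\to q$ to the new arc $pq$, and contract the triangle to a node $v$. The weighting remains Eulerian. By Lemma 3 it decomposes into $w_{xy}+w_{xz}+m+\nu(D',w')$ circuits. The arc $pv$ has weight $m\leqslant w_{yz}$, and $vq$ has weight $w_{xy}-w_{yz}+m\leqslant w_{xy}$.

We lift these circuits to $D$. Route $pq$ and $p\to v\to q$ through $y$. Route the circuits that enter $v$ from $p$ and leave at $z$ along $yz$. Route those that enter at $x$ and leave towards $q$ along $xy$. The two inequalities above show that there is enough capacity.

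By conservation, the weight left on the triangle is a flow from $x$ to $z$ that carries exactly the remaining circuits through $v$. Each lifted closed walk contains a directed circuit, so the lower bound holds.

The last assertion follows by applying the formula to both $w$ and $2w$. □

**Proof of Theorem 1.** We have seen that $K_{3,3,1}$ does not pack. Suppose $G$ has no $K_{3,3,1}$ minor and does not pack, while all its proper minors do. Then $G$ is simple and has no isolated node.

By Lemma 2, there are an orientation $D$ and an Eulerian $w$ with

$$\nu(D,2w)>2\nu(D,w). \tag{5}$$

Choose them with least total weight. By the minimality of $G$, all weights are positive.

Suppose an arc is the only arc entering its head, or the only arc leaving its tail. Contracting it preserves the directed circuits, and its capacity constraint is implied by the others. So (5) would hold in a proper minor. Hence all indegrees and outdegrees are at least two.

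Suppose $G$ has a separation of order at most three. Take one of least order, with separating set $X$. Each side, with a complete graph added on $X$, is a proper minor of $G$ up to parallel edges. This is clear if $|X|\leqslant2$. If $|X|=3$, the other side contains a circuit, since its nodes outside $X$ have degree at least four. Three disjoint paths from $X$ to that circuit allow it to be contracted to a triangle on $X$. Lemma 7 now shows that $G$ packs, a contradiction.

So $G$ is 4-connected. Linklessly embeddable graphs pack by Seymour's theorem [16], and we saw in Section 2 that $K_6$ packs. By Theorem 8, $G$ is $S_1$ or $S_2$. Thus all indegrees and outdegrees equal two, and the all-ones weighting $\mathbf 1$ is Eulerian.

*Claim 1. If $\nu(D,\mathbf 1)\geqslant5$, then $w=\mathbf 1$ and $\nu(D,\mathbf 1)=5$.*

Let $\mathcal C$ be a maximum packing for $2w$. Suppose a nonempty proper sublist covers every arc an even number of times. Then this sublist and its complement decompose $2w_1$ and $2w_2$, where $w_1$ and $w_2$ are Eulerian and $w=w_1+w_2$. By the choice of $w$,
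$$\nu(D,w)\geqslant\nu(D,w_1)+\nu(D,w_2)\geqslant|\mathcal C|/2,$$
contrary to (5).

Hence any $|\mathcal C|-1$ members of $\mathcal C$ are independent in the binary cycle space, which has dimension $20-10+1=11$. So $|\mathcal C|\leqslant12$, and (5) gives $\nu(D,w)\leqslant5$. Since $\nu(D,w)\geqslant\nu(D,\mathbf 1)+\nu(D,w-\mathbf 1)$, the claim follows.

*Claim 2. No hub is the middle of a transitive triangle.*

Deleting the nodes of a triangle from $G$ leaves a planar graph. For $S_1-\{h_0,0,4\}$, draw the hexagon $1,2,3,7,6,5$ with $h_1$ inside and the edge $\{2,6\}$ outside. For $S_2-\{u_0,v_0,u_1\}$, draw the hexagon $u_2,v_2,v_4,u_4,v_3,v_1$ with $u_3$ inside and $v_1v_4$ outside.

If the middle were a hub, then $p$ and $q$ in Lemma 13 would already be adjacent, so $D'$ would be planar. The Lucchesi–Younger theorem and Lemma 13 would contradict (5). This proves the claim.

It follows that the two triangles at a hub are both directed or both transitive. In the second case the hub is the source of one and the sink of the other. Four cases remain.

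*Case 1: $G=S_2$ and all triangles are directed.* The rim is then directed too, so $\nu(D,\mathbf 1)\geqslant6$. This contradicts Claim 1.

*Case 2: $G=S_2$ and all triangles are transitive.* By symmetry their arcs are $u_i\to v_i\to u_{i+1}$ and $u_i\to u_{i+1}$. The rim is directed.

Suppose the rim arcs are $v_i\to v_{i-2}$. The five circuits $u_i\to u_{i+1}\to v_{i+1}\to v_{i-1}\to u_i$ are arc-disjoint, so $w=\mathbf 1$ by Claim 1. Every directed circuit has at least four arcs. Hence $\nu(D,2w)\leqslant40/4=10$, contrary to (5).

Suppose the rim arcs are $v_i\to v_{i+2}$, and apply Lemma 13 to the triangle $\{u_0,v_0,u_1\}$. In $D'-v_4$, no arc enters $v_1$, the only arc entering $u_2$ comes from $v_1$, and no arc leaves $u_4$. So the only directed circuit of $D'-v_4$ is the triangle $v_2\to u_3\to v_3\to v_2$. Lemmas 12 and 13 contradict (5).

*Case 3: $G=S_1$ and all triangles are directed.* The rim and the four triangles give $\nu(D,\mathbf 1)\geqslant5$, so $w=\mathbf 1$.

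Place the rim nodes at equal intervals on a circle, so that the rim runs clockwise. A triangle runs clockwise exactly when its hub lies in a certain open half circle. The two half circles for a hub are bounded by different diameters, so they overlap. We can therefore place the hubs so that all five circuits run clockwise. Hence $\tau(D,w)\leqslant5$, contrary to (5).

*Case 4: $G=S_1$ and some triangle is transitive.* By symmetry, $D$ contains
$$h_0\to4\to0,\qquad h_0\to0,\qquad 2\to6\to h_0,\qquad 2\to h_0.$$
Both rim arcs at 0 leave it, and both rim arcs at 2 enter it. Each of 4 and 6 has one rim arc entering and one leaving.

Suppose $6\to5$ is an arc, and apply Lemma 13 to $\{h_0,4,0\}$. The new arc joins 3 and 5. In $D'-5$, no arc leaves 6, and the only arc leaving 2 goes to 6. So every directed circuit of $D'-5$ lies on $\{1,3,7,h_1\}$, where the only circuit is the triangle $\{h_1,3,7\}$. Lemmas 12 and 13 contradict (5).

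If $5\to4$ is an arc, apply the automorphism $i\mapsto2-i$ and reverse all arcs. This preserves the displayed arcs and produces $6\to5$, so the preceding argument applies.

Otherwise $D$ contains $3\to4\to5\to6\to7$. Then both rim arcs at 3 leave it, and both rim arcs at 7 enter it. So $\{h_1,3,7\}$ is a transitive triangle with middle $h_1$, contrary to Claim 2. □

## 6. Regular matroids and other excluded minors

Passing from graphs to regular matroids brings in exactly one further obstruction.

**Theorem 14.** *Every minor of a regular matroid $M$ packs if and only if $M$ has no minor isomorphic to $R_{10}$ or $M(K_{3,3,1})$.*

**Proof.** The matroid $R_{10}$ is represented over the reals by the 0–1 node-edge incidence matrix of $K_5$, which is row-equivalent to a totally unimodular matrix. Let $f$ be $+1$ on the edges $\{i,i+1\}$ and $-1$ on the edges $\{i,i+2\}$, with $i$ modulo 5.

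Every circuit of $R_{10}$ has at least four elements, so $\nu(f)\leqslant2$. The five alternating quadrilaterals $(i,i+1,i+3,i+2)$ conform to $f$ and sum to $2f$. So $2\tau(f)\geqslant5$, and $R_{10}$ does not pack. With Theorem 1, this proves necessity.

By Seymour's decomposition theorem [15], $M$ can be built by 1-, 2- and 3-sums from graphic matroids, cographic matroids and copies of $R_{10}$, each isomorphic to a minor of $M$. If $M$ has neither obstruction, then no part is $R_{10}$. The graphic parts pack by Theorem 1. The cographic parts pack by the Lucchesi–Younger theorem on directed cuts [10]. By Lemma 7, $M$ packs, and the same argument applies to its minors. □

The graphs $K_5$ and $K_6$ are harmless for the general and the Eulerian min-max relation, respectively. Excluding them does not even make the optimization problem tractable.

**Theorem 15.** *With parallel arcs allowed, finding a minimum feedback set is NP-hard for digraphs with no $K_5$ minor, and for Eulerian digraphs with no $K_6$ minor.*

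**Proof.** We reduce from node cover in a planar graph $H$ of maximum degree three [7]. Let $H$ have $n$ nodes, and call an arc of weight $W=n+1$ *heavy*.

Replace each node of $H$ by a hexagon $a_1b_1a_2b_2a_3b_3$, labelled clockwise and divided into four triangles. Put an arc of weight 1 from $a_1$ to $b_1$. For each edge of $H$, choose sides $a_ib_i$ and $a'_jb'_j$ of the two hexagons, following the embedding, and add heavy arcs $b_ia'_j$ and $b'_ja_i$. The triangulated hexagons and these arcs form a planar graph.

The *reference order* of a hexagon is $a_1,a_2,a_3,b_1,b_2,b_3$. Consider one of its triangles $\{c,d,e\}$. For each of the two choices of $c$ that are not in the middle in the reference order, add new nodes $v,v'$ and heavy arcs $cv$, $vd$, $ve$, $v'c$, $dv'$, $ev'$.

Fix an order of the hexagon nodes and place $v,v'$ optimally. These six arcs have backward weight $2W$ if $c$ lies between $d$ and $e$, and $W$ otherwise. So each triangle costs $2W$ if it has its reference middle, and $3W$ otherwise.

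In an order of backward weight less than $8nW+W$, every triangle has its reference middle and every arc between hexagons is forward. Adjacent triangles share an edge. So within each hexagon, either all edges agree with the reference order or all are reversed. The reversed hexagons form a node cover of $H$, and each costs 1.

Conversely, take a node cover. List first the $b$-nodes of its hexagons, then the other hexagons in reference order, and last the $a$-nodes of its hexagons. Use the reverse of the reference order in the first and last groups. All arcs between hexagons are then forward. Hence $\tau$ equals $8nW$ plus the minimum size of a node cover.

The underlying graph is contained in a planar graph with nodes of degree three attached to triangles. Such attachments create no $K_5$ minor, since $K_5$ is 4-connected. The weights can be replaced by parallel arcs. Finally, adding one node to balance the digraph creates no $K_6$ minor, and by Lemma 3 it changes $\tau$ by a known amount. □
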